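# A SHORT PROOF OF THE DECREASE AND STATIONARITY PROPERTIES OF NULL SPACE GRADIENT FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the main result of Feppon, Allaire and Dapogny on the null space gradient flow for equality and inequality constrained optimization in a Hilbert space. As in their work, the data are differentiable, trajectories are assumed to exist, and the equality, saturated and violated constraints have linearly independent gradients. Then the violation of the constraints decays exponentially, and the stationary points are exactly the Karush–Kuhn–Tucker points. Under their bound relating the gradient of the objective to the Jacobian of the constraints, the objective decreases whenever its projected gradient exceeds an exponentially small threshold. The proof reads the partial derivatives of one least squares function at its minimum. It uses no duality theory, multiplier theorem or singular value decomposition, and it allows the set of saturated or violated constraints to change along the trajectory. One inequality of the original preprint fails, as printed, for inactive constraints; we prove its corrected form.

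**Keywords.** nonlinear constrained optimization, gradient flows, null space method, nonnegative least squares.

**AMS Subject classifications.** 65K10, 90C30, 34A36.

### Contents

1. Introduction
2. The null space flow in Hilbert spaces
3. Behavior of the trajectories
4. Two further consequences
5. Conclusion and perspectives

## 1. Introduction

Let $V$ be a real Hilbert space, and let $J:V\to\mathbb R$, $g:V\to\mathbb R^p$ and $h:V\to\mathbb R^q$ be Fréchet differentiable. One way to solve

$$
\min_{x\in V}\ J(x)\qquad\text{s.t.}\quad g(x)=0,\quad h(x)\le 0 \tag{1.1}
$$

is to follow a differential equation whose equilibria satisfy the first-order optimality conditions. For equality constraints, Tanabe [8] used the projection $\xi_J$ of the gradient onto the tangent space of the constraints. Yamashita [9] added a Gauss–Newton term $\xi_C$, which attracts unfeasible points to the feasible set. With weights $\alpha_J,\alpha_C>0$, this gives

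$$
\dot x=-\alpha_J\,\xi_J(x)-\alpha_C\,\xi_C(x). \tag{1.2}
$$

Inequalities can be included through slack variables, at the price of spurious equilibria [7]. We refer to [3] for the history of these methods.

Feppon, Allaire and Dapogny [2] extended (1.2) to inequalities without slack variables. In their *null space flow*, a nonnegative least squares problem selects the constraints along which the gradient is projected. Their main result is [2, Proposition 5]; here and below, statements and numbering refer to the preprint version of [2]. It describes the decay of the constraints, the decrease of $J$, and the stationary points. Its proof first identifies $-\xi_J$ with a steepest feasible descent direction, by means of duality and of the Karush–Kuhn–Tucker (KKT) theorem for an auxiliary problem posed in $V$.

This note gives a shorter proof, based on two observations. First, the rates at which the constraints vary along $\xi_J$ are the partial derivatives of the least squares function at its minimum. Their signs are therefore known without any auxiliary problem. Second, a stationary point is a constant trajectory, so the decay estimate already forces it to be feasible. The resulting Proposition 1 holds under the constraint qualification of [2] and, for the decrease of $J$, a weaker form of the bound assumed there. It does not require the set of saturated or violated constraints to be constant. As in [2], the existence of the trajectory is a hypothesis.

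The ingredients are classical, and our contribution is their arrangement. The sign conditions for nonnegative least squares are found in Lawson and Hanson [4, Chapter 23], and they express a special case of Moreau's decomposition [5]. The exponential law for equality constraints goes back to [9]. Squaring the positive part of a function is a standard device for differential inequalities. Analogous decay and stationarity results were obtained in finite dimension by Muehlebach and Jordan [6], Allibhoy and Cortés [1], and Zhang, Raghunathan, Shamma and Li [10]. These concern different vector fields, in which the decay rate is built into a quadratic program defining the whole velocity.

Section 2 defines the flow and proves the only lemma needed. Section 3 proves the main result and compares it with [2]. Section 4, which the main proof does not use, recovers the variational characterizations of $\xi_J$ and treats cluster points. Section 5 concludes.

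## 2. The null space flow in Hilbert spaces

### 2.1. Notations and optimality conditions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $V$, and $|\cdot|$ for the Euclidean norm. Gradients and adjoints $B^{\mathcal T}$ are taken with respect to $\langle\cdot,\cdot\rangle$. Inequalities between vectors and positive parts $s^+=\max(s,0)$ are understood componentwise. The argument $x$ is omitted when it is clear.

For $I\subset\{1,\dots,q\}$, let $h_I=(h_i)_{i\in I}$ and $C_I=(g,h_I)$. The set of saturated or violated inequalities and the total violation at $x$ are

$$
\widetilde I(x):=\{i\mid h_i(x)\ge0\},\qquad 
\nu(x):=|C_{\widetilde I(x)}(x)|=\big(|g(x)|^2+|h(x)^+|^2\big)^{1/2}.
$$

The point $x$ is *qualified* if the gradients at $x$ of the components of $C_{\widetilde I(x)}$ are linearly independent. Their Gram matrix

$$
G:=\mathrm DC_{\widetilde I}\,\mathrm DC_{\widetilde I}^{\mathcal T}
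$$

is then positive definite. We denote its least eigenvalue by $\sigma(x)^2$, so that $\sigma(x)>0$ is the least singular value of $\mathrm DC_{\widetilde I}$. For $I\subset\widetilde I(x)$, set

$$
\Pi_I:=\mathrm{Id}-\mathrm DC_I^{\mathcal T}(\mathrm DC_I\mathrm DC_I^{\mathcal T})^{-1}\mathrm DC_I .
$$

This is the orthogonal projection onto $\operatorname{Ker}\mathrm DC_I$, because $\mathrm DC_I\Pi_I=0$ and the range of $\mathrm{Id}-\Pi_I$ is orthogonal to that kernel.

Finally, $x$ is a *KKT point* of (1.1) if there exist $\lambda\in\mathbb R^p$ and $\mu\in\mathbb R^q_+$ such that

$$
\nabla J+\mathrm Dg^{\mathcal T}\lambda+\mathrm Dh^{\mathcal T}\mu=0,\qquad g=0,\qquad h\le0,\qquad \mu_ih_i=0\ \text{ for all } i. \tag{2.1}
$$

### 2.2. Definition and properties of the steps $\xi_J$ and $\xi_C$

At a qualified point $x$, consider the residual

$$
r(\lambda,\mu):=\nabla J+\sum_{j=1}^p\lambda_j\nabla g_j+\sum_{i\in\widetilde I}\mu_i\nabla h_i,
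\qquad \lambda\in\mathbb R^p,\quad \mu\in\mathbb R_+^{\widetilde I}. \tag{2.2}
$$

The function $\frac12\|r\|^2$ is quadratic, with positive definite Hessian $G$. It therefore has a unique minimizer $(\lambda^*,\mu^*)$ on the closed convex set $\mathbb R^p\times\mathbb R_+^{\widetilde I}$.

**Definition 1** ([2]). Let $\widehat I(x):=\{i\in\widetilde I(x)\mid\mu_i^*>0\}$. The null space and range space steps at $x$ are

$$
\xi_J:=\Pi_{\widehat I}\nabla J,\qquad \xi_C:=\mathrm DC_{\widetilde I}^{\mathcal T}\,G^{-1}C_{\widetilde I}.
$$

If $p=0$ and $\widetilde I(x)=\emptyset$, the point is qualified by convention, with $\xi_J=\nabla J$, $\xi_C=0$ and $\sigma=+\infty$.

**Lemma 1.** *At every qualified point:*

1. *$\xi_J=r(\lambda^*,\mu^*)$, $\ \mathrm Dg\,\xi_J=0$ and $\mathrm Dh_{\widetilde I}\,\xi_J\ge0$.*
2. *$\mathrm DC_{\widetilde I}\,\xi_C=C_{\widetilde I}$ and $\|\xi_C\|\le\nu/\sigma$.*

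*Proof.*

(1) Let $r^*=r(\lambda^*,\mu^*)$. The partial derivative of $\frac12\|r\|^2$ at $(\lambda^*,\mu^*)$ with respect to the multiplier of a constraint $c$ is $\langle\nabla c,r^*\rangle=\mathrm Dc\,r^*$. Every multiplier can be increased, so all these derivatives are nonnegative. The multipliers of the components of $C_{\widehat I}$ can also be decreased, so $\mathrm DC_{\widehat I}\,r^*=0$.

Thus $r^*\in\operatorname{Ker}\mathrm DC_{\widehat I}$. Since $\mu^*$ vanishes outside $\widehat I$, the vector $\nabla J-r^*$ is orthogonal to this kernel. Hence $r^*=\Pi_{\widehat I}\nabla J=\xi_J$.

(2) The identity follows from the definition of $\xi_C$, and $\|\xi_C\|^2=C_{\widetilde I}\cdot G^{-1}C_{\widetilde I}\le\nu^2/\sigma^2$. □

## 3. Behavior of the trajectories

### 3.1. The main result

A *trajectory* is a continuous curve $x:[0,T]\to V$, with $T>0$, which consists of qualified points and which is differentiable and satisfies (1.2) at all but finitely many times. The times at which it satisfies (1.2) are called *regular*. A qualified point is *stationary* if the right-hand side of (1.2) vanishes there.

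**Proposition 1.** *Let $J,g,h$ be Fréchet differentiable, let $\alpha_J,\alpha_C>0$, and let $x(\cdot)$ be a trajectory with $x(0)=x_0$.*

1. *For all $t\in[0,T]$,*
$$
g(x(t))=e^{-\alpha_Ct}g(x_0),\qquad h(x(t))^+\le e^{-\alpha_Ct}h(x_0)^+ . \tag{3.1}
$$
*In particular, $\nu(x(t))\le e^{-\alpha_Ct}\nu(x_0)$.*

2. *Assume that $M:=\sup_{t}\|\nabla J(x(t))\|/\sigma(x(t))$ is finite. At every regular time,*
$$
\frac{\mathrm d}{\mathrm dt}J(x(t))\le-\alpha_J\|\xi_J(x(t))\|^2+\alpha_CM\nu(x_0)\,e^{-\alpha_Ct}. \tag{3.2}
$$
*Consequently, for any constant $\kappa\ge\alpha_CM\nu(x_0)/\alpha_J$,*
$$
\|\Pi_{\widetilde I}\nabla J(x(t))\|^2>\kappa e^{-\alpha_Ct}
\ \Longrightarrow\ \|\xi_J(x(t))\|^2>\kappa e^{-\alpha_Ct}
\ \Longrightarrow\ \frac{\mathrm d}{\mathrm dt}J(x(t))<0. \tag{3.3}
$$

3. *A qualified point is stationary if and only if it is a KKT point. The multipliers in (2.1) are then $\lambda^*$ and $\mu^*$, the latter extended by zero outside $\widetilde I$.*

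*Proof.*

(1) Let $c$ be one of the functions $g_j$ or $h_i$, and set $\varphi(t)=e^{\alpha_Ct}c(x(t))$. At a regular time at which $c$ is a component of $C_{\widetilde I(x(t))}$, Lemma 1(2) gives

$$
\varphi'=e^{\alpha_Ct}\big(\alpha_Cc-\alpha_J\mathrm Dc\,\xi_J-\alpha_C\mathrm Dc\,\xi_C\big)=-\alpha_Je^{\alpha_Ct}\,\mathrm Dc\,\xi_J .
$$

We now use Lemma 1(1). If $c=g_j$, then $\varphi'=0$. If $c=h_i$, then $\varphi'\le0$ whenever $\varphi\ge0$, so that $\big((\varphi^+)^2\big)'=2\varphi^+\varphi'\le0$ at every regular time. By continuity and the mean value theorem, $\varphi$ is constant in the first case and $\varphi^+$ is nonincreasing in the second. This is (3.1).

(2) Since $\xi_J$ is an orthogonal projection of $\nabla J$, we have $\langle\nabla J,\xi_J\rangle=\|\xi_J\|^2$. The Cauchy–Schwarz inequality and Lemma 1(2) yield

$$
\frac{\mathrm d}{\mathrm dt}J(x(t))=-\alpha_J\|\xi_J\|^2-\alpha_C\langle\nabla J,\xi_C\rangle\le-\alpha_J\|\xi_J\|^2+\alpha_CM\,\nu(x(t)).
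$$

Together with (1), this proves (3.2) and the second implication in (3.3). The first holds because $\operatorname{Ker}\mathrm DC_{\widetilde I}\subset\operatorname{Ker}\mathrm DC_{\widehat I}$, whence $\|\Pi_{\widetilde I}\nabla J\|\le\|\xi_J\|$.

(3) If $x^*$ is stationary, apply (1) to the constant trajectory $x^*$. We get $\nu(x^*)\le e^{-\alpha_CT}\nu(x^*)$, so $\nu(x^*)=0$. Hence $x^*$ is feasible, $h_{\widetilde I}(x^*)=0$ and $\xi_C=0$. Stationarity now gives $\xi_J=0$, that is, $r(\lambda^*,\mu^*)=0$. This is (2.1).

Conversely, at a KKT point $\nu=0$, so $\xi_C=0$. The multiplier $\mu$ of (2.1) vanishes outside $\widetilde I$, so $r(\lambda,\mu)=0$. Therefore $(\lambda,\mu)$ is the minimizer of $\|r\|$, and $\xi_J=0$. □

### 3.2. Comparison with the original statement and proof

In [2, Proposition 5], the trajectory consists of qualified points and $\widetilde I(x(t))$ is assumed to equal a fixed set $I_0=\widetilde I(x_0)$. The three conclusions of that result follow from ours.

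1. For $i\in I_0$, (3.1) reads $0\le h_i(x(t))\le e^{-\alpha_Ct}h_i(x_0)$, and the law for $g$ is the same as in [2]. For the other indices, see Remark 1.

2. The second item of [2] assumes maximal rank and a bound for $\|\nabla J\|/\sigma$ on the whole set
$$
K=\{x\in V\mid |C_{I_0}(x)|_\infty\le|C_{I_0}(x_0)|_\infty\}.
$$
By the previous item the trajectory stays in $K$, so $M<+\infty$. The conclusion in [2] is that the first inequality of (3.3) implies the last, for some $\kappa>0$.

3. The third item of [2] is the "only if" part of Proposition 1(3).

Taking $q=0$ also gives the equality constrained result [2, Proposition 1].

**Remark 1.** Formula (3.31) of [2] is printed as $h(x(t))\le e^{-\alpha_Ct}h(x_0)$, with no restriction on the indices. This is false for inactive constraints. Take $V=\mathbb R$, $p=0$, $J(x)=-x$, $h(x)=x-1$, $x_0=0$ and $\alpha_J=\alpha_C=1$. On $[0,\frac12]$ we have $x(t)=t$ and $\widetilde I=\emptyset$, yet

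$$
h(x(t))=t-1>-e^{-t}=e^{-t}h(x_0)\qquad\text{for } t>0.
$$

The argument in [2] only treats indices in $I_0$. The form (3.1) agrees with it for those indices and is valid for all of them.

The two proofs differ as follows.

| Step | Proof in [2] | Present proof |
|---|---|---|
| Signs of $\mathrm Dc\,\xi_J$, and $\xi_J=r(\lambda^*,\mu^*)$ | Auxiliary problem in $V$, its dual, the KKT theorem, a case distinction and complementarity (Propositions 2, 3 and 4(1)) | Partial derivatives of $\frac12\lVert r\rVert^2$ |
| Bound on $\xi_C$ | Singular value decomposition of the Jacobian | One identity for $\lVert\xi_C\rVert^2$ |
| Decay of the constraints | Grönwall's lemma, with $\widetilde I$ constant | Monotonicity of $\varphi^+$, with $\widetilde I$ free to change |
| Feasibility of stationary points | Separate sign argument | Special case of the decay estimate |

One could instead quote Moreau's theorem [5] for the signs, but the projection onto the cone would then still have to be identified with $\Pi_{\widehat I}\nabla J$. Lemma 1(1) obtains both facts from the same derivatives.

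## 4. Two further consequences

### 4.1. Variational characterizations of the null space step

The characterizations from which [2] starts (Propositions 3 and 4 there) follow in turn from Lemma 1. Fix a qualified point and let

$$
\mathcal F:=\{\xi\in V\mid \mathrm Dg\,\xi=0,\ \mathrm Dh_{\widetilde I}\,\xi\le0\}.
$$

For $I\subset\widetilde I$, put $(\lambda_I,\mu_I):=-(\mathrm DC_I\mathrm DC_I^{\mathcal T})^{-1}\mathrm DC_I\nabla J$, so that $\Pi_I\nabla J=\nabla J+\mathrm DC_I^{\mathcal T}(\lambda_I,\mu_I)$. By Lemma 1(1) and linear independence, $\lambda_{\widehat I}=\lambda^*$ and $\mu_{\widehat I}=(\mu_i^*)_{i\in\widehat I}$.

**Proposition 2.** *At every qualified point:*

1. *The minimum of $\mathrm DJ\,\xi$ over $\xi\in\mathcal F$ with $\|\xi\|\le1$ equals $-\|\xi_J\|$. If $\xi_J\neq0$, it is attained only at $-\xi_J/\|\xi_J\|$.*
2. *The set $\widehat I$ maximizes $\|\Pi_I\nabla J\|$ among the sets $I\subset\widetilde I$ with $\mathrm Dh_{\widetilde I}\Pi_I\nabla J\ge0$, and minimizes it among those with $\mu_I\ge0$. Every solution of either problem contains $\widehat I$.*

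*Proof.*

(1) For $\xi\in\mathcal F$, Lemma 1(1) gives

$$
\mathrm DJ\,\xi=\langle\xi_J,\xi\rangle-\mu^*\cdot\mathrm Dh_{\widetilde I}\,\xi\ \ge\ \langle\xi_J,\xi\rangle . \tag{4.1}
$$

Moreover, $-\xi_J\in\mathcal F$ and $\mathrm DJ\,\xi_J=\|\xi_J\|^2$. The claim follows from the Cauchy–Schwarz inequality and its equality case.

(2) We have seen that $\widehat I$ is admissible in both problems. Let $w=\Pi_I\nabla J$.

If $\mathrm Dh_{\widetilde I}\,w\ge0$, then (4.1) with $\xi=-w$ gives $\|w\|^2\le\langle\xi_J,w\rangle$, hence $\|w-\xi_J\|^2\le\|\xi_J\|^2-\|w\|^2$. If $\mu_I\ge0$, then $w$ is a residual of the form (2.2), so $\|w\|\ge\|\xi_J\|$.

In both cases, $\|w\|=\|\xi_J\|$ forces $w=\xi_J$; in the second, this is the uniqueness of the minimizer. Linear independence then gives $\mu_i^*=0$ for $i\notin I$. □

**Remark 2.** The solution in (2) need not be unique, contrary to the wording of [2, Proposition 4(2)]. For $J(x)=x_1$ and $h(x)=x_2$ at the origin of $\mathbb R^2$, both $\emptyset$ and $\{1\}$ solve both problems.

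### 4.2. Cluster points

The vector field in (1.2) is discontinuous, so Proposition 1(3) does not by itself show that the limit of a trajectory is a KKT point. This follows from (3.2) by the usual Lyapunov argument; compare [6, 10].

**Proposition 3.** *Let $J,g,h$ be of class $\mathcal C^1$. Let $x:[0,+\infty)\to V$ be a trajectory on every interval $[0,T]$, with $M:=\sup_{t\ge0}\|\nabla J(x(t))\|/\sigma(x(t))<+\infty$. If $x(t_n)\to x^*$ in norm for some $t_n\to+\infty$, and if $x^*$ is qualified, then $x^*$ is a KKT point.*

*Proof.* By (3.1), $\nu(x^*)=0$, so it suffices to show that $\xi_J(x^*)=0$. By (3.2), the function

$$
\ell(t):=J(x(t))+M\nu(x_0)e^{-\alpha_Ct}
$$

satisfies $\ell'\le-\alpha_J\|\xi_J\|^2$ at regular times. It is thus nonincreasing, and it converges to $J(x^*)$.

Let $I^*=\widetilde I(x^*)$. For $y$ in a small ball around $x^*$, we have $\widetilde I(y)\subset I^*$, the gradient $\nabla J(y)$ is bounded, and the Gram matrix of $\mathrm DC_{I^*}(y)$ is uniformly positive definite. By Definition 1 and Lemma 1(2), the speed of the trajectory is bounded by some $L>0$ in this ball.

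Let $\Lambda(y)$ be the minimizing multipliers at $y$, extended by zero to $I^*$. They are bounded, because

$$
\|\mathrm DC_{I^*}(y)^{\mathcal T}\Lambda(y)\|=\|\nabla J(y)-\xi_J(y)\|\le\|\nabla J(y)\|.
$$

They are also admissible in (2.2) at $x^*$. Therefore, as $y\to x^*$,

$$
\|\xi_J(x^*)\|\le\|\nabla J(x^*)+\mathrm DC_{I^*}(x^*)^{\mathcal T}\Lambda(y)\|\le\|\xi_J(y)\|+o(1).
$$

If $\xi_J(x^*)\ne0$, then $\|\xi_J\|\ge\delta>0$ on a smaller ball, of radius $2\rho$. For large $n$ we have $\|x(t_n)-x^*\|<\rho$, so the trajectory stays in that ball during $[t_n,t_n+\rho/L]$. On each such interval $\ell$ drops by at least $\alpha_J\delta^2\rho/L$, which contradicts its convergence. □

## 5. Conclusion and perspectives

Along a trajectory of qualified points, the properties of the null space flow rest on the signs of the partial derivatives of $\frac12\|r\|^2$ at its minimum, and on a one-line bound for the Gauss–Newton step. The interpretation of $-\xi_J$ as a steepest feasible descent direction is a consequence of these facts and is not needed to prove them. We have not addressed the existence of trajectories for this discontinuous field, nor the convergence of its discretizations.
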